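# HOW MANY CLIENTS MUST STAY BIASED: LABEL-FREE DEBIASING UNDER INFORMATIVE VIEW MISSINGNESS

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated multi-view data, a client sees a biased sample when the visibility of its view depends on latent semantics. Known corrections assume that the views reveal these semantics well, through exact labels, strong factors or valid proxies. Without such an assumption some clients cannot be debiased, and we determine how many. If the propensities and view mechanisms span $K$ dimensions, then $\Theta(K\log(1/\varepsilon))$ clients must be given up to reach accuracy $\varepsilon$ at all the others, however many there are. With $N$ samples, this holds from $\varepsilon$ of order $1/K$ down to $K/\sqrt N$, up to a logarithm. No separation, eigenvalue or incoherence condition is used. If visibility depends only on one of $K$ clusters, the parametric rate costs exactly $2K-2$ clients. For conditionally independent views, a polynomial-time estimator attains a nearly parametric rate while giving up $\mathrm{poly}(K,\log N)$ clients.

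## 1 Introduction

In federated incomplete multi-view clustering, client $m$ holds view $m$ only for the samples in which that view is visible. Anonymous (2027) lets visibility depend on a latent cluster $Y$ and a shared content $C$. A client's averages then estimate a selected law, whereas the target is the interventional law in which its view is always visible. Their method, CFIMC, corrects the difference with inverse-probability weights, imputation and doubly robust averaging.

**Related work.** Latent factor methods estimate the latent state of each sample from its $M$ measurements (Ma & Chen, 2019; Abadie et al., 2024; Feng, 2026; Deaner et al., 2026). Where they reach the rate $N^{-1/2}$, they need $M$ to grow polynomially in $N$. For example, with low-rank propensities and outcomes and strong factors, the error bound of Abadie et al. (2024) contains a term of order $1/M$. Proximal and mixture methods work with a fixed number of measurements, but assume completeness, well-conditioned proxies, or the existence of bridge functions (Miao et al., 2018; Kallus et al., 2021; Saha et al., 2026). Appendix A credits the tools we use.

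**Some bias cannot be removed.** The causal model alone leaves two problems.

**Problem 1: the existing guarantees presuppose the semantics.** In Anonymous (2027), Theorem D.2 evaluates the propensity at the true label, Theorem 3.4 uses oracle memberships, and Theorem 3.2 assumes that each view determines the content. These conditions fail for overlapping clusters and noisy views.

**Problem 2: the model contains self-masking in disguise.** Suppose that two clusters differ in only one view, both in its values and in its visibility. No other view can tell them apart, so that view behaves as if its value caused its own absence. A guarantee for every client is therefore impossible.

We ask *how many* clients can be in such a position, exactly or approximately. Our contributions are as follows.

- For models of rank $K$, the minimax error over all but $s$ clients is $N^{-1/2}+e^{-\Theta(s/K)}$, up to a factor of order $K$ times a logarithm (Theorems 3.3 and 4.1).
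- For $K$ clusters, $s=2K-2$ gives the rate $N^{-1/2}$, while $s=2K-3$ does not even allow consistency (Theorems 3.4 and 4.3). The visibility table itself cannot be estimated faster than $N^{-1/(4K-2)}$.
- For conditionally independent views, a doubly robust estimator has running time and error constant polynomial in all parameters (Theorem 3.5).

## 2 Preliminaries

We write $\hat{\mathbb E}$ for the sample average, and $C_\eta$ for constants that depend only on $\eta$. Appendix B contains all proofs.

**Definition 2.1 (Debiasing all but $s$ clients).** A sample has views $X_1,\dots,X_M$ and a mask $(R_1,\dots,R_M)\in\{0,1\}^M$. We observe the mask and the views with $R_m=1$, for $N\ge2$ independent samples. Client $m$ has a family $\mathcal G_m$ of at most $J$ statistics with values in $[0,1]$, such as losses or threshold indicators. Its targets are the interventional means
$$\theta_m(g)=\mathbb E\,g(X_m),\qquad g\in\mathcal G_m .$$
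Its *error* is $\max_g|\hat\theta_m(g)-\theta_m(g)|$. For a class $\mathcal P$, let $\mathcal R_s(\mathcal P)$ be the infimum of all $\varepsilon$ for which some estimator has the following property: under every model in $\mathcal P$, with probability at least $0.9$, at most $s$ clients have error above $\varepsilon$.

**Assumption 2.2 (Latent ignorability and positivity).** Given a latent variable $U$, the bits $R_1,\dots,R_M$ and the block $(X_1,\dots,X_M)$ are mutually independent. Moreover $\pi_m(U):=P(R_m=1\mid U)\ge\eta$, for a known $\eta\in(0,\frac12]$.

**Definition 2.3 (Rank).** Let $f_{m,g}(U)=\mathbb E[g(X_m)\mid U]$. A model satisfying Assumption 2.2 belongs to $\mathcal P(K,\tau)$ if one $K$-dimensional space of functions contains approximants $\tilde\pi_m,\tilde f_{m,g}$ within uniform distance $\tau$ of all $\pi_m,f_{m,g}$. It belongs to $\mathcal P^{\rm cl}(K)\subset\mathcal P(K,0)$ if $U$ takes at most $K$ values. The estimator knows $K$, but not the space.

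**Scope.** The causal model of Anonymous (2027) satisfies Assumption 2.2 with $U=(Y,C)$. Under their Condition (P), which says that visibility depends only on the cluster, we may take $U=Y$. The model then lies in $\mathcal P^{\rm cl}(K)$, whatever the dependence among views within a cluster. We take their view-wise independence literally, so empty masks are not removed from the sample. They do not occur if some view is always visible.

## 3 The Proposed Balancing Method

In $K$ dimensions, only a few views can be irreplaceable. Any other view can be imitated, with small coefficients, by a small set of views. Disjoint sets give independent imitations, from which a weight with conditional mean close to $1/\pi_m(U)$ can be built without estimating $U$.

### 3.1 Client Side: Bias and Balance

Given a weight $W$, client $m$ reports $\hat{\mathbb E}[R_m\,g(X_m)\,W]$, clipped to $[0,1]$.

**Lemma 3.1 (Bias and imbalance).** *Let $W$ be a function of $(R_v)_{v\in S}$, let $m\notin S$, and put $d(U)=1-\pi_m(U)\,\mathbb E[W\mid U]$. For every bounded function $H$ of the observed data of the views outside $S\cup\{m\}$,*
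$$\theta_m(g)-\mathbb E[R_mg(X_m)W]=\mathbb E[d\,f_{m,g}],\qquad \mathbb E[(1-R_mW)H]=\mathbb E\big[d\;\mathbb E[H\mid U]\big].\tag{1}$$

The second quantity is observable. It equals the bias whenever the *instrument* $H$ has conditional mean $f_{m,g}$.

### 3.2 Module I: Weights from the Mask

Fix an integer $L\ge1$ and a large absolute constant $C_0$, and set
$$r=\lceil17K/\eta^2\rceil,\quad \Lambda=2/\eta,\quad D=C_0\,rL\log(2NMJ),\quad T=(N/D)^{1/4}.$$
A *panel* $S$ consists of $L$ disjoint sets $S_1,\dots,S_L$ of at most $r$ views each. We identify it with their union. A *weight on $S$* is a function
$$W=\mathrm{clip}_{[-T,T]}\Big(\sum_{j=0}^L\prod_{i=1}^j(1-Q_i)\Big),\qquad Q_i=\sum_{v\in S_i}\beta_vR_v,\quad \beta_v\in[-1,1]\cap N^{-1}\mathbb Z.\tag{2}$$

**Lemma 3.2 (One panel serves all other clients).** *Consider a model in $\mathcal P(K,\tau)$ with $\xi:=3\sqrt K\tau+r/N\le\eta/4$. Every set $\mathcal A$ of views contains a panel $S$ such that each $m\in\mathcal A\setminus S$ has a weight $W_m$ on $S$ with $\mathbb EW_m^4\le\Lambda^4$ and*
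$$\big|1-\pi_m(U)\,\mathbb E[W_m\mid U]\big|\le b:=e^{-\eta L/2}+2\xi/\eta+\Lambda^4/T^3 .$$

### 3.3 Module II: Selection by Balancing

Call a weight *tame* if $\hat{\mathbb E}W^4\le2\Lambda^4$. For a panel $S$ and $m\notin S$, the *admissible instruments* are the functions
$$H=R_v\,g(X_v)\,W',\qquad g\in\mathcal G_v,$$
where $W'$ is tame, and both $v$ and the panel of $W'$ avoid $S\cup\{m\}$. The estimator chooses a panel $\hat S$ and tame weights $(\hat W_m)_{m\notin\hat S}$ on it that minimize
$$\max_{m\notin S}\ \max_{H\text{ admissible}}\ \big|\hat{\mathbb E}[(1-R_mW_m)H]\big|.\tag{3}$$
An empty maximum is zero. Clients outside $\hat S$ report as in Section 3.1. The others report anything, as do all clients if no choice is feasible.

**Theorem 3.3 (Debiasing without recovering the semantics).** *Under every model in $\mathcal P(K,\tau)$, with probability at least $0.9$, all but $35KL/\eta^2$ clients have error at most*
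$$C_\eta\Big(\sqrt K\,e^{-\eta L/2}+K\sqrt{\frac{L\log(2NMJ)}N}+K\tau\Big).\tag{4}$$
*Consequently, for every $s\geq0$,*
$$\mathcal R_s(\mathcal P(K,\tau))\le C_\eta\Big(\sqrt K\,e^{-\eta^3s/(70K)}+\frac{K\log(2NMJ)}{\sqrt N}+K\tau\Big).\tag{5}$$

The theorem also covers nonlinear mechanisms. Suppose that $U\in[-1,1]^{d_c}$, and that polynomials of degree $p$ approximate all $\pi_m$ and $f_{m,g}$ within $O(e^{-cp})$, as for uniformly analytic functions. Taking $p\asymp\log N$ gives error $N^{-1/2}$, up to logarithms, at all but $O(\log^{d_c+1}N)$ clients.

### 3.4 Exact Weights for Cluster-Level Propensities

A *mask monomial* is a product $\prod_{v\in I}R_v$. A *monomial* is a mask monomial, possibly multiplied by one statistic $g(X_v)$ with $v\in I$. Its degree is $|I|$. Let
$$\Gamma=6^{2^K},\qquad B=(1+\Gamma/\eta)^K.$$
We minimize Eq. (3) with three changes:

- A panel is any set of at most $K-1$ views.
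- A weight is a combination of mask monomials on the panel, with coefficients of $\ell_1$ norm at most $B$.
- The instruments are the monomials of degree at most $K-1$ that avoid $S\cup\{m\}$.

For each pair $(S,m)$ this is a linear program.

**Theorem 3.4 (All but $2K-2$ clients).** *For an absolute constant $C$, this estimator achieves*
$$\mathcal R_{2K-2}(\mathcal P^{\rm cl}(K))\le CB^2\sqrt{K\log(2MJ)/N}.$$

### 3.5 Module III: Doubly Robust Fusion in Polynomial Time

The search in Eq. (3) is exponential in $K$. It can be avoided by giving up more clients. We learn the coefficients from second moments, form doubly robust estimates on disjoint teams of views, and take their median (Appendix B.4).

**Theorem 3.5 (Polynomial time).** *Let Assumption 2.2 hold, and let $X_1,\dots,X_M$ be independent given $U$. Suppose that the functions $\pi_m$ and $\pi_mf_{m,g}$ span at most $k$ dimensions, for a known $k\le M(J+1)$. There is an estimator using $\mathrm{poly}(N,M,J,1/\eta)$ arithmetic operations such that, with probability at least $0.9$, all but $O(k^2\eta^{-3}\log^2N)$ clients have error at most $\mathrm{poly}(M,J,1/\eta,\log N)/\sqrt N$.*

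This dimension is at most $K$ in $\mathcal P^{\rm cl}(K)$ and at most $K+K^2$ in $\mathcal P(K,0)$.

## 4 Optimality

The lower bounds use binary, conditionally independent views and the single statistic $g(x)=x$.

**Theorem 4.1 (The exponential trade-off is necessary).** *If $K\ge3$ and $M\ge2s+1$, then*
$$\mathcal R_s(\mathcal P(K,0))\ge\max\Big\{\frac{e^{-20s/K}}{240},\ \frac1{4\sqrt N}\Big\}.$$

Comparing this with Eq. (5) answers the question in the title.

**Corollary 4.2 (Number of clients that must stay biased).** *Let $K\ge3$, $M\ge K\log(1/\varepsilon)$ and $C_\eta K\log(2NM)/\sqrt N\le\varepsilon\le c/K$, where $c$ is a small absolute constant. The least $s$ with $\mathcal R_s(\mathcal P(K,0))\le\varepsilon$ is of order $K\log(1/\varepsilon)$, with constants depending only on $\eta$.*

**Theorem 4.3 (The threshold for clusters).** *Let $K\ge2$.*

*(i) If $M\ge2K-2$, then $\mathcal R_{2K-3}(\mathcal P^{\rm cl}(K))\ge c_K>0$ for all $N$.*

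*(ii) If $\eta\le\frac13$, $s\ge K-1$ and $M\ge2s+1$, then*
$$\liminf_{N\to\infty}\sqrt N\,\mathcal R_s(\mathcal P^{\rm cl}(K))\ge\frac14\Big(\frac{2K-1}{8e\eta(2s+1)}\Big)^{K-1/2}.$$

For small $\eta$, the cluster model therefore has three regimes:

| Clients given up | Error at the other clients |
|---|---|
| fewer than $2K-2$ | does not tend to zero |
| $2K-2$ | order $N^{-1/2}$, with a constant of at least $\frac14(44\eta)^{1/2-K}$ |
| $C_\eta K\log N$ | at most $C_\eta K\log(2NMJ)/\sqrt N$ |

The two hard-to-distinguish models behind part (ii) have visibility tables that differ by order $N^{-1/(4K-2)}$ in $2s+1$ views. Removing the bias is thus strictly easier than estimating the mechanism that causes it.

## 5 Conclusions and Future Work

Under low-rank informative missingness, irremovable selection bias is confined to a number of clients that does not grow with the federation. The other clients can be debiased at a nearly parametric rate, even when the clusters cannot be recovered.

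Three limitations remain. (1) The guarantees count the biased clients but do not name them. This is unavoidable: if the observed views are independent, any one of them could be the view of Problem 2. (2) The factor $K\log(2NMJ)$, the dependence on $\eta$, and the doubly exponential constant $B$ are not claimed to be optimal. (3) We do not know whether the optimal count can be reached in polynomial time.

## A Detailed Related Work

**Proximal inference.** Lemma 3.1 and the doubly robust score are the bridge-function identities of proximal inference (Miao et al., 2018; Cui et al., 2024). Minimizing the worst imbalance follows Kallus et al. (2021), who assume that both bridges exist in given classes. Jung (2026) uses a plurality vote when the valid block of proxies is unknown. Our contribution is to prove that bridges of controlled size exist for all but a few views, and to determine how few.

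**Mixtures and panels.** The threshold of $2K-1$ trials for binomial mixtures is classical (Teicher, 1963). The exponent $1/(4K-2)$ is that of Heinrich & Kahn (2018). Wu & Yang (2020) control all moments of a $K$-atomic law by the first $2K-1$, which is related to Theorem 3.4 for identically distributed views. Lemma B.2 is a quantitative, separation-free version of the row selection of Gordon & Schulman (2022). Exponentially shrinking identified sets appear for time-homogeneous panels in Chernozhukov et al. (2013). Our lower bounds use standard moment matching.

**Other tools.** Lemma B.1 is known (Mikhalev & Oseledets, 2018; Bhaskara et al., 2023) and extends the barycentric spanners of Awerbuch & Kleinberg (2008). Estimating a reciprocal by a series of independent replicates is a Monte Carlo device (Booth, 2007). Appendix B.4 uses the sampling argument of Gärtner & Welzl (2001).

## B Proofs

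### B.1 Auxiliary Results

**Lemma B.1 (Spanners).** *Let finitely many vectors $x_i$ span at most $K$ dimensions, and let $r\ge2K$. There is a set $I$ of at most $r$ indices such that every $x_j$ with $j\notin I$ equals $\sum_{i\in I}\beta_ix_i$, where*
$$\|\beta\|_2^2\le\frac K{r+1-K},\qquad \|\beta\|_1\le\sqrt{2K}.$$
*A set with the weaker guarantee $\|\beta\|_2^2\le2K/(r+1-2K)$ can be found in polynomial time.*

*Proof.* We may assume that there are more than $r$ vectors and that they span $\mathbb R^{k}$, with $1\le k\le K$. Choose $I$ of size $r$ maximizing the determinant of $\Sigma_I=\sum_{i\in I}x_ix_i^\top$.

For $j\notin I$, let $I'=I\cup\{j\}$ and $\ell_i=x_i^\top\Sigma_{I'}^{-1}x_i$. Then $\sum_{i\in I'}\ell_i=k$ and $\det\Sigma_{I'\setminus\{i\}}=(1-\ell_i)\det\Sigma_{I'}$. By maximality, $\ell_j$ is the smallest $\ell_i$, so $\ell_j\le K/(r+1)$. The coefficients $\beta_i=x_i^\top\Sigma_I^{-1}x_j$ represent $x_j$ and satisfy $\|\beta\|_2^2=\ell_j/(1-\ell_j)$. Cauchy–Schwarz gives the $\ell_1$ bound.

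For the algorithm, start from a set containing a pivoted Gram–Schmidt basis. By Hadamard's inequality, its determinant is within a factor $r^K$ of the maximum. While some $\ell_j>2K/(r+1)$, exchange $j$ with the index of smallest $\ell_i$. Each exchange multiplies the determinant by at least $1+K/(r+1)$. ∎

**Proof of Lemma 3.1.** Given $U$, the variables $R_m$, $W$ and $(g(X_m),H)$ are independent. Take conditional expectations. ∎

### B.2 Proofs for Modules I and II

**Proof of Lemma 3.2.** Apply Lemma B.1 to $(\tilde\pi_v)_{v\in\mathcal A}$ to obtain $S_1$. Remove $S_1$ and repeat, obtaining $S_1,\dots,S_L$.

Fix a remaining view $m$. On each $S_i$, the function $\tilde\pi_m$ has a representation with $\|\beta\|_2\le\eta/4$ and $\|\beta\|_1\le\sqrt{2K}$. Round the coefficients toward zero onto the grid. Then $q_i=\mathbb E[Q_i\mid U]$ satisfies
$$|q_i-\pi_m|\le(1+\sqrt{2K})\tau+r/N\le\xi.$$

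By conditional independence of the bits, $\mathbb E[(Q_i-q_i)^4\mid U]\le\frac3{16}\|\beta\|_2^4$. Hence the conditional $L^4$ norm of $1-Q_i$ is at most $1-\eta+\xi+\eta/4\le1-\eta/2$. The $Q_i$ are conditionally independent, so the unclipped sum $W^0$ in Eq. (2) has conditional $L^4$ norm at most $\sum_j(1-\eta/2)^j\le\Lambda$.

Put $q_{L+1}=\pi_m$ and $P_j=\prod_{i\le j}(1-q_i)$. Since $P_j-P_{j+1}=q_{j+1}P_j$,
$$1-\pi_m\mathbb E[W^0\mid U]=P_{L+1}+\sum_{j=0}^L(q_{j+1}-\pi_m)P_j .$$
As $|P_j|\le(1-\eta/2)^j$, this is at most $e^{-\eta L/2}+2\xi/\eta$ in absolute value. Clipping changes the conditional mean by at most $\Lambda^4/T^3$. ∎

**Proof of Theorem 3.3.** Let $\delta=\sqrt{D/N}=T^{-2}$. We may assume $\delta\le1$ and $\xi\le\eta/4$, since otherwise Eq. (4) exceeds one.

*Step 1 (uniform concentration).* There are at most $((M+1)(2N+1))^{rL}$ weights. Consider all functions $F$ of the forms
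$$W^4,\qquad R_mg(X_m)W,\qquad(1-R_mW)R_vg(X_v)W'.$$
Bernstein's inequality and a union bound show that, with probability at least $0.9$, all of them satisfy
$$|\hat{\mathbb E}F-\mathbb EF|\le\delta\sqrt{2\mathbb EF^2}+\delta^2\|F\|_\infty .$$
We work on this event. Population expectations below treat the selected weights as fixed functions.

For $F=W^4\le\delta^{-2}$, the bound is at most $\sqrt{2\mathbb EF}+1\le\mathbb EF/2+2$. So every weight from Lemma 3.2 is tame, and every tame weight has $\mathbb EW^4\le5\Lambda^4$. For the other two forms with tame weights, $\mathbb EF^2\le9\Lambda^4$ and $\|F\|_\infty\le2/\delta$. Their deviations are therefore at most $5\Lambda^2\delta$.

*Step 2 (the selected weights are balanced).* Apply Lemma 3.2 to all $M$ views. By Eq. (1), the resulting weights have population imbalance at most $b\,\mathbb E|H|\le2\Lambda b$ against each admissible $H$. The minimum of Eq. (3) is thus at most $2\Lambda b+5\Lambda^2\delta$. Hence, for all $m\notin\hat S$ and all $H$ admissible for $(\hat S,m)$,
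$$\big|\mathbb E[(1-R_m\hat W_m)H]\big|\le\iota:=2\Lambda b+10\Lambda^2\delta.\tag{6}$$

*Step 3 (a second panel supplies instruments).* Apply Lemma 3.2 to the views outside $\hat S$. This gives a panel $S'$ and weights $W'_v$ for $v\notin\hat S\cup S'$. Next apply Lemma B.1, with size $2K$, to all $\tilde f_{v,g}$ with $v\notin\hat S\cup S'$. Let $(v_j,g_j)$ be the selected pairs, and let $S''$ be the set of their views.

Fix $m\notin\hat S\cup S'\cup S''$ and $g\in\mathcal G_m$. Then $\tilde f_{m,g}=\sum_j\gamma_j\tilde f_{v_j,g_j}$ with $\|\gamma\|_1\le\sqrt{2K}$. Each $H_j=R_{v_j}g_j(X_{v_j})W'_{v_j}$ is admissible, and its conditional mean is within $b$ of $f_{v_j,g_j}$. Therefore
$$\Big|f_{m,g}-\sum_j\gamma_j\mathbb E[H_j\mid U]\Big|\le3\sqrt K(\tau+b).$$

*Step 4 (assembling).* The function $d$ associated with $\hat W_m$ has $\mathbb E|d|\le2\Lambda$. By Eqs. (1) and (6), the error of client $m$ is at most
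$$5\Lambda^2\delta+\sqrt{2K}\,\iota+6\Lambda\sqrt K(\tau+b).$$
Since $r/N\le\delta$ and $T^{-3}\le\delta$, we have $b\le e^{-\eta L/2}+C_\eta(\sqrt K\tau+\delta)$. This gives Eq. (4). The number of excluded clients is at most $2rL+2K\le35KL/\eta^2$.

For Eq. (5), take $L=\min\{\lfloor\eta^2s/(35K)\rfloor,\lceil\eta^{-1}\log N\rceil\}$. If this is zero, the bound is trivial. ∎

### B.3 Proofs for Cluster-Level Propensities

**Lemma B.2 (Exact bridges of bounded size).** *Consider a model in $\mathcal P^{\rm cl}(K)$. Every set $\mathcal A$ of views has subsets $S$ and $S'$, each of size at most $K-1$, such that:*

*(i) for $m\in\mathcal A\setminus S$, the function $1/\pi_m$ is the conditional mean of a combination of mask monomials on $S$;*

*(ii) for $m\in\mathcal A\setminus S'$, each $f_{m,g}$ is the conditional mean of a combination of monomials on $S'$.*

*In both cases the coefficients have $\ell_1$ norm at most $B$.*

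*Proof.* We prove (ii) first. Regard functions of $U$ as vectors in $\mathbb R^K$, with $\|x\|^2=K^{-1}\sum_kx(k)^2$.

*Step 1 (greedy selection).* Start with $x_1=1$ and no view used. Given $x_1,\dots,x_i$, let $V_i$ be their span and $\Pi_i$ the orthogonal projection onto it. Define the candidates
$$\mathcal C_i=\{\pi_vx_l,\ \pi_vf_{v,g}\ :\ l\le i,\ v\in\mathcal A\text{ unused},\ g\in\mathcal G_v\}.$$
Let $\Delta_i$ be the largest distance from a candidate to $V_i$, or zero if there is no candidate. If $\Delta_i=0$, stop. Otherwise let $x_{i+1}$ be a farthest candidate, and mark its view as used.

The $x_l$ are linearly independent, so the set $S'$ of used views has size at most $K-1$. Each step uses a new view, so each $x_l$ is the conditional mean of a monomial on $S'$.

*Step 2 (coefficients stay bounded).* Let $|y|_i$ be the $\ell_1$ norm of the coordinates of $\Pi_iy$ in the basis $x_1,\dots,x_i$. Let $\mathcal D_i=\mathcal C_i\cup\{y:\|y\|\le\Delta_i\}$. We claim that $|y|_i\le\Gamma_i$ on $\mathcal D_i$, where $\Gamma_1=1$ and $\Gamma_{i+1}=6\Gamma_i^2$. The case $i=1$ holds because all elements of $\mathcal D_1$ have norm at most one.

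Put $z=x_{i+1}-\Pi_ix_{i+1}$, so that $\|z\|=\Delta_i$. Every $y\in\mathcal D_i$ lies within $\Delta_i$ of $V_i$. Hence $\Pi_{i+1}y=\Pi_iy+cz$ with $|c|\le1$, and $|y|_{i+1}\le1+2\Gamma_i$.

The only new candidates are
$$\pi_vx_{i+1}=\pi_v\Pi_ix_{i+1}+\pi_vz .$$
The first term is a combination of the candidates $\pi_vx_l\in\mathcal C_i$ with $\ell_1$ norm at most $\Gamma_i$. The second has norm at most $\Delta_i$. So every element of $\mathcal C_{i+1}$ is a combination of elements of $\mathcal D_i$ with $\ell_1$ norm at most $1+\Gamma_i$.

In particular $\Delta_{i+1}\le(1+\Gamma_i)\Delta_i$, so the same description holds for all of $\mathcal D_{i+1}$. On that set, $|y|_{i+1}\le(1+\Gamma_i)(1+2\Gamma_i)\le6\Gamma_i^2$. This proves the claim, and $\Gamma_i\le\Gamma$ for $i\le K$.

*Step 3 (division).* At termination all candidates lie in $V_i$. For an unused $m$, multiplication by $\pi_m$ thus maps $V_i$ to itself, with operator norm at most $\Gamma$ for $|\cdot|_i$. Since $\prod_{l\le K}(1-\pi_m/\pi_m(l))=0$, telescoping gives
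$$\frac1{\pi_m}=\sum_{k=1}^K\frac1{\pi_m(k)}\prod_{l<k}\Big(1-\frac{\pi_m}{\pi_m(l)}\Big).$$
So division by $\pi_m$ also preserves $V_i$, with norm at most $\eta^{-1}\sum_{k\le K}(1+\Gamma/\eta)^{k-1}\le B/\Gamma$. Applying it to the candidate $\pi_mf_{m,g}$ proves (ii).

For (i), omit the candidates $\pi_vf_{v,g}$ throughout, and apply the division to $x_1=1$. ∎

**Proof of Theorem 3.4.** By Hoeffding's inequality, with probability at least $0.9$, all monomials of degree at most $2K-1$ have sample averages within $\delta=C\sqrt{K\log(2MJ)/N}$ of their means. Every imbalance in Eq. (3) is then estimated within $2B\delta$.

By Lemma B.2(i) and Eq. (1), some panel has weights with zero population imbalance. The selected weights therefore have population imbalance at most $4B\delta$.

Apply Lemma B.2(ii) to the views outside $\hat S$. By Eq. (1), each client outside $\hat S\cup S'$ has bias at most $4B^2\delta$. Its sampling error is at most $B\delta$. Finally, $|\hat S\cup S'|\le2K-2$. ∎

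### B.4 Proofs for Module III

**Proof of Theorem 3.5.** Write $\mathsf p$ for any quantity bounded by a polynomial in $M,J,1/\eta,\log N$. The *observables* of view $v$ are $R_v$ and the variables $R_vg(X_v)$. Denote them by $O_i$, and their conditional means by $o_i(U)$.

Assign each view by a fair coin to $\mathcal I$ or $\mathcal I'$, and split the samples into two halves. We treat the clients in $\mathcal I$. Those in $\mathcal I'$ are treated symmetrically.

*Step 1 (the estimator).* Let $G_{ji}=\mathbb E[O_jO_i]=\mathbb E[o_jo_i]$, for observables $j$ of $\mathcal I'$ and $i$ of $\mathcal I$. This matrix has rank at most $k$. Let $\hat G$ be the best rank-$k$ approximation of its empirical version on the first half. Truncation at most doubles the Frobenius error, so $\|\hat G-G\|_F\le\mathsf p/\sqrt N$ with probability at least $0.99$.

Put $L=\lceil\eta^{-1}\log N\rceil$ and $r=2k+\lceil4k\eta^{-2}\log N\rceil$. Using Lemma B.1, repeatedly select spanners of size at most $r$ among the columns of $\hat G$, each time removing their views. Form $80k+1$ *teams*. Each team has $2L$ spanners for the mask columns and one for the other columns. All representations have $\|\beta\|_2^2\le\eta^2/(2\log N)$.

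Fix a remaining client $m$, a statistic $g$ and a team. Each mask spanner represents the column of $R_m$ and gives a replicate $Q=\mathrm{clip}_{[0,2]}(\sum_v\beta_vR_v)$. Two groups of $L$ replicates give two sums $W,W'$ of the form $\sum_{j=0}^L\prod_{i\le j}(1-Q_i)$. The last spanner represents the column of $R_mg(X_m)$ and gives $Z=\sum_i\beta_iO_i$. With $H=ZW'$, average
$$\Psi=H+WR_m\big(g(X_m)-H\big)$$
over the second half. Report the median over the teams.

*Step 2 (few views are isolated).* For each set of views, fix a basis of maximal $L^2$ volume among the means of its observables. Call $v\in\mathcal I$ *isolated* if the basis for $\mathcal I'\cup\{v\}$ uses $v$.

Flipping the coin of $v$ shows that this event has the same probability as the event that $v\in\mathcal I'$ and the basis for $\mathcal I'$ uses $v$. Summing over $v$, the expected number of isolated views is at most $k$. With probability at least $0.95$, the two sides together have at most $40k$ of them. A majority of the teams then contain none.

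If $v$ is not isolated, Cramer's rule writes each of its means as a combination of at most $k$ means from $\mathcal I'$, with coefficients in $[-1,1]$.

*Step 3 (accuracy of the replicates).* Suppose that $m$ is not isolated and that the team contains no isolated view. Consider a residual $\rho=o_0-\sum_i\beta_io_i$, where $o_0$ is the mean being imitated. The representation is exact for $\hat G$, so $|\mathbb E[\rho\,o_j]|\le\mathsf p/\sqrt N$ for every observable $j$ of $\mathcal I'$. By Step 2, $\rho$ is a combination of these $o_j$ with $\ell_1$ norm at most $\mathsf p$. Thus $\mathbb E\rho^2\le\mathsf p/\sqrt N$.

Now let $q=\mathbb E[Q\mid U]$ for a mask replicate. Where $|\rho|\le\eta/2$, Hoeffding's inequality shows that clipping has conditional probability at most $2/N$. Elsewhere, $|q-\pi_m|\le2\le4|\rho|/\eta$. Hence $\|q-\pi_m\|_{L^2}\le\mathsf pN^{-1/4}$.

Let $w$ and $h$ be the conditional means of $W$ and $H$. Since $|1-q|\le1$, a termwise comparison with $\sum_j(1-\pi_m)^j$ gives
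$$\|1-\pi_mw\|_{L^2}\le\mathsf pN^{-1/4}.$$
The same bound holds for $W'$. Moreover $|W'|\le L+1$, and $\mathbb E[Z\mid U]$ is within $\mathsf pN^{-1/4}$ of $\pi_mf_{m,g}$ in $L^2$. So $\|h-f_{m,g}\|_{L^2}\le\mathsf pN^{-1/4}$.

*Step 4 (double robustness).* Conditional independence gives
$$\theta_m(g)-\mathbb E\Psi=\mathbb E[(1-\pi_mw)(f_{m,g}-h)],$$
which is at most $\mathsf p/\sqrt N$ in absolute value. Since $|\Psi|\le\mathsf p$, all sample averages are within $\mathsf p/\sqrt N$ of their means with probability at least $0.99$. The median inherits the accuracy of the majority.

The failure probabilities for both sides sum to at most $0.09$. Only team members and isolated views are excluded, and there are $O(kLr)$ of them. ∎

### B.5 Proofs for Section 4

We use three observations.

*Two-point bound.* Suppose that two models have targets differing by at least $\Delta$ at $2s+1$ clients, and that their $N$-sample laws are at total variation distance less than $0.8$. Then $\mathcal R_s\ge\Delta/2$. Indeed, for $\varepsilon<\Delta/2$ the two success events are disjoint, so they cannot both have probability $0.9$ under their own models.

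*Blocks.* Fix $p\in(0,\frac12]$, and draw $u$ from a law $\nu$ on $[p,1]$. Given $u$, each view of a *block* has independent $R\sim\mathrm{Bernoulli}(u)$ and $X\sim\mathrm{Bernoulli}(p/u)$. The outcomes "missing", "visible 1" and "visible 0" have probabilities $1-u$, $p$ and $u-p$. So the observed law of a block of at most $t$ views depends only on the first $t$ moments of $\nu$. The common target is $\theta=p\int u^{-1}d\nu$. Views outside the blocks are constant and always visible.

*Matched moments.* Let $u_i=u_0+ih$ for $0\le i\le n$. Let $\nu_0$ and $\nu_1$ put mass $2^{1-n}\binom ni$ on $u_i$, for even and odd $i$ respectively. Put $\kappa=2^{1-n}n!\,h^n$. The formulas for $n$-th finite differences give
$$\Big|\int(u-u_0)^jd(\nu_0-\nu_1)\Big|=\begin{cases}0,&j<n,\\ \kappa,&j=n,\end{cases}\qquad\int\frac{d(\nu_0-\nu_1)}u=\frac\kappa{\prod_{i=0}^nu_i}.\tag{7}$$

**Proof of Theorem 4.1.** Divide $2s+1$ views as evenly as possible among $\lfloor(K-1)/2\rfloor\ge K/4$ independent blocks. The largest block has size $t\le8s/K+1$. Each block contributes the two functions $u$ and $1/u$. Together with the constant function, the rank is at most $K$.

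Take $p=u_0=\frac12$, $n=t+1$ and $h=1/(2n)$. Use $\nu_0$ in all blocks of one model and $\nu_1$ in all blocks of the other. The observed laws coincide. By Eq. (7), the targets differ by at least
$$2^{-n}n!\,(2n)^{-n}\ge(4e)^{-n}\ge e^{-20s/K}/120 .$$
The two-point bound gives the first term.

For the second term, let every view be visible and equal to a Bernoulli variable $U$ with mean $\frac12$ or $\frac12+\frac1{2\sqrt N}$. The $N$-sample Kullback–Leibler divergence of the second model from the first is at most one. Pinsker's inequality and the two-point bound apply. ∎

**Proof of Theorem 4.3.** *(i)* Use one block of $t=2K-2$ views, with $p=\frac12$. Consider the map
$$(w_k,u_k)_{k\le K}\mapsto\Big(\sum_kw_ku_k^j\Big)_{j=-1}^{2K-2}$$
at positive probability weights and distinct atoms in $(\frac12,1)$. Its Jacobian is nonsingular. Otherwise a nonzero combination of these powers would have a double zero at every $u_k$. Multiplying by $u$ would give a polynomial of degree at most $2K-1$ with $2K$ zeros.

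By the inverse function theorem, we can vary $\int u^{-1}d\nu$ over an interval while fixing the moments of orders $0,\dots,t$. Choose $2t$ such models whose targets are at least some $\Delta_K>0$ apart. They have the same observed law.

With $s=t-1$, success requires a correct report from at least one of the $t$ clients of the block. If $\varepsilon<\Delta_K/2$, each report is correct for at most one model. The $2t$ success probabilities thus sum to at most $t$, and one of them is at most $\frac12$.

*(ii)* Use one block of $t=2s+1$ views, with $p=\eta$, $u_0=2\eta$ and $n=2K-1\le t$. Both $\nu_0$ and $\nu_1$ have $K$ atoms.

Relative to $u=u_0$, the likelihood ratio of view $v$ is $1+(u-u_0)\zeta_v$. Under that reference law the $\zeta_v$ are independent and centered, with variance $\sigma^2=(1-2\eta)^{-1}+\eta^{-1}\le2/\eta$. Products of distinct $\zeta_v$ are orthogonal. Both mixture densities tend to one as $h\to0$, and the moments of $u-u_0$ of order $j>n$ are $O(h^j)$. So Eq. (7) gives the one-sample divergence
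$$\chi^2=(1+o(1))\binom tn\sigma^{2n}\kappa^2 .$$

Choose $h\asymp N^{-1/(2n)}$ so that $\binom tn\sigma^{2n}\kappa^2=1/N$. By Pinsker's inequality, the $N$-sample total variation distance is at most $2^{-1/2}+o(1)<0.8$. By Eq. (7), the targets differ by $(1+o(1))\,\kappa/(2(2\eta)^n)$. The two-point bound yields
$$\liminf_{N\to\infty}\sqrt N\,\mathcal R_s\ge\frac14(2\eta\sigma)^{-n}\binom tn^{-1/2}\ge\frac14\Big(\frac n{8e\eta t}\Big)^{n/2}.$$
The supports of $\nu_0$ and $\nu_1$ are $h\asymp N^{-1/(4K-2)}$ apart, which also proves the claim about the visibility table. ∎
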